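\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{The Minimax Capped Age of Gossip\\ Under Timestomping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fully connected gossip network of $n$ nodes, up to $f$ of which are run by a timestomping adversary. When nodes keep the packet with the latest timestamp, one such node is known to raise the age from $\Theta(\log n)$ to $\Theta(n)$. We determine how much of this loss is unavoidable. Our adversary sees the whole past, replays arbitrarily old packets and writes arbitrary headers, but cannot change the random contact times. Nodes have a common clock and unlimited memory, and know who contacts them. The source signs nothing, and payloads do not reveal their age. With the age capped at $n$, which is the mean age without gossip, we show that the best long-term average age that any protocol can guarantee is $(1+o(1))(\ln n+f)$ for all $1\le f=o(n)$. Thus, $o(\log n)$ infected nodes can be made asymptotically harmless. The optimal protocol uses no cryptography, sends at most one payload per contact, and adds $O(\log n)$ bits to the header. We also treat general caps, and show that without a cap no protocol is asymptotically better than not gossiping. Lastly, we show that under the usual rule one infected node forces an average age of $\Omega(\sqrt n)$ in every topology.
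\end{abstract}

\section{Introduction}

Gossip keeps a large network fresh because its nodes trust timestamps. A node that is offered a packet keeps it if it is marked as more recent than its own. With this \emph{plain rule}, \cite{yates} shows that a fully connected network of $n$ nodes has age $\Theta(\log n)$, compared to $\Theta(n)$ without gossip; see \cite{survey} for a survey. This trust can be abused by \emph{timestomping}, i.e., by marking stale packets as fresh. Kaswan and Ulukus \cite{ku} show that one timestomping node returns the age of the entire network to $\Theta(n)$. Signatures from the source would prevent the attack, but the networks that motivate \cite{ku} cannot be assumed to use them.

Subsequent works change the network. For instance, \cite{kujournal} shows that most nodes of a unidirectional ring keep age $O(\sqrt n)$ under the same attack, and \cite{cache} studies competitive ratios in a two-hop cache system. \cite{surface} points out that stamping every packet with the current time is easy to detect, and asks about adversaries that are better informed and choose less conspicuous timestamps. These works leave a basic question open: is the loss of freshness inherent in unauthenticated gossip, or can a better protocol prevent it, whatever the adversary does?

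Gossip without signatures has also been studied for Byzantine fault tolerance. The protocols of \cite{mmr,ms,mps} spread an update that is initially held by more correct nodes than there are faulty ones, and accept it once enough independent witnesses support it. In particular, \cite{mps} attains delay $O(\log n+f)$ with $f$ faulty nodes. In age-based gossip, however, each source packet enters the network at a single node, so its generation time has only one witness. \cite{schneider} broadcasts without signatures through precomputed committees, which requires nodes to choose whom they contact. Here, contacts are random, and a given pair meets only about once every $n$ time units.

In this paper, we treat timestomping as a game between the protocol and an adversary that fully controls $f$ nodes. We cap the age at a level $D$, and we show that a cap is needed for gossip to be of any asymptotic use against unlimited replay. In the model of Section~\ref{sec:model}, for $1\le f=o(n)$, $D\ge\ln n$ and $fD=o(n^2)$, the value of the game is
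\begin{align}
(1+o(1))\Big(\ln n+\frac{f}{n}D\Big).
\end{align}
The first term is the age without an adversary. The second says that the adversary can spoil only its proportional share $f/n$ of the time, whereas under the plain rule one node spoils about half of it. Against the optimal single-node attack of \cite{ku}, which sends only the infected node's last source packet, our protocol has age $O(\log n)$ even without a cap.

The protocol gives each node a quota on how long the packets that it introduces may be used by others. The difficulty is that an infected relay can attribute its packets to regular nodes, and a false attribution can be checked only long after the packet is useless. We let each link carry unverified packets on credit, with a credit limit that grows geometrically along the route. This bounds the total number of forgeries, yet almost never blocks a regular node that forwards them unknowingly. Three ingredients have precedents. Quotas on unverifiable reports appear in mechanism design \cite{js}. Bounding the total number of successful corruptions is the principle of dispute control \cite{bh} and of self-healing networks \cite{kss}. Acceptance thresholds that relax with each transfer are used in pseudosignatures \cite{cr,pw}, which, unlike our protocol, rely on secret keys.

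\section{System Model and Minimax Age}\label{sec:model}

We use the network of \cite{ku} with rate $\lambda=1$. The source sends packets to each of $n$ nodes as a Poisson process of rate $\frac1n$, which has been running since time $-\infty$. Each packet consists of a new payload and the current time. Payloads are opaque: we model them as i.i.d.\ continuous labels, independent of everything else. Gossip starts at time $0$, when each node knows only its last source packet. Each node starts contacts as a Poisson process of rate $1$, each time with a uniformly chosen other node. In a contact, it sends at most one payload and a header. All these processes are independent.

Nodes have distinct identities and a common clock, and the two ends of a transmission know each other's identity. A \emph{protocol} is any randomized rule that tells a node, based on what it has seen, what to send and which payload to \emph{display}, i.e., to use as its current information. A node can send or display only payloads that it has received. We do not limit memory. The age $X_j(t)$ is the time since the payload displayed by node $j$ was truly generated. We write $Z_j(t)$ for the time since the last source packet to $j$, which is exponential with mean $n$.

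The adversary knows the protocol and picks a set $F$ of at most $f$ \emph{infected} nodes in advance. The other nodes are \emph{regular}. The adversary observes the entire past, including the states and coin tosses of regular nodes, but not the future. At each contact started by an infected node, it may send any payload generated so far with any header, or nothing. It cannot change the contact times or the transmissions of the source. We denote the history up to time $t$ by $\mathcal F_t$.

For a cap $D$, the long-term average age of node $j$ is
\begin{align}
v_j(D)=\limsup_{T\to\infty}\frac1T\int_0^T\E[\min\{X_j(t),D\}]\,dt,
\end{align}
and the minimax age is
\begin{align}
V(n,f,D)=\inf_{\text{protocol}}\ \sup_{\text{adversary}}\ \max_{j\notin F}v_j(D).
\end{align}
The natural cap is $D=n$, the mean age of a node that ignores gossip. Under the plain rule, the attack of \cite{ku} still gives age $\Theta(n)$ with this cap; see Section~\ref{sec:top}.

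\begin{theorem}\label{thm:lower}
Let $1\le f\le n-1$, $\ln n\le D<\infty$ and $b=(1-\frac fn)\ln n+\frac fnD$. Then, uniformly in $f$ and $D$,
\begin{align}
V(n,f,D)\ge(1-o(1))\,n\big(1-e^{-b/n}\big).
\end{align}
\end{theorem}

\begin{theorem}\label{thm:upper}
For every $\delta>0$ there is an $n_0$ such that the following holds for $n\ge n_0$ and $1\le f\le n/2$. There is a protocol, whose headers consist of a timestamp and $O(\log n)$ further bits, such that
\begin{align}
v_j(D)\le(1+\delta)\,\frac{n\ln n+fD}{n-f}
\end{align}
for every adversary, every regular node $j$ and every finite $D$.
\end{theorem}

Since ignoring gossip guarantees age $n$, the two theorems give the following.

\begin{corollary}
For $1\le f\le n/2$ and $D\ge\ln n$, we have $V(n,f,D)=\Theta(\min\{n,\ln n+fD/n\})$. If also $f=o(n)$ and $fD=o(n^2)$, then $V(n,f,D)=(1+o(1))(\ln n+fD/n)$. In particular, for $1\le f=o(n)$,
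\begin{align}
V(n,f,n)=(1+o(1))(\ln n+f).
\end{align}
\end{corollary}

Letting $D\to\infty$ in Theorem~\ref{thm:lower} gives $V(n,1,\infty)=(1-o(1))n$. This is why we cap the age.

\section{Age Lower Bound for Every Protocol}

We prove Theorem~\ref{thm:lower} with an attack that cannot be detected. Each infected node withholds every source packet for time $D$ and then adds $D$ to its timestamp. It runs the protocol faithfully on this delayed stream. A shifted Poisson process is again Poisson, and payloads are i.i.d. Hence, for every $F$, the execution has the same law as without an adversary. The only difference is that payloads which entered through $F$ are older by $D$ than they appear.

Fix $j$ and $t$, and consider the execution without an adversary. A payload reaches $j$ only along a chain of successive contacts. Let $\theta=\ln n-\ln\ln n$. Counting the chains of $k$ contacts that follow a source packet at time $t-s$ gives
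\begin{align}\label{eq:chains}
\Prb(X_j(t)<\theta)\le\sum_{k\ge0}\int_0^\theta\frac1n\frac{s^k}{k!}\,ds\le\frac{e^\theta}{n}=\frac1{\ln n}.
\end{align}

Now choose $F$ uniformly among the sets of $f$ nodes other than $j$, and put $b'=(1-\frac fn)\theta+\frac fnD\le D$. Suppose that $X_j(t)\ge\theta$ in the execution without an adversary. If the displayed payload entered the network at $j$, its age is at least $Z_j(t)$. Otherwise, it entered through $F$ with probability $\frac f{n-1}\ge\frac fn$, so its capped age, averaged over $F$, is at least $b'$. In both cases, the average is at least $\min\{Z_j(t),b'\}$.

This variable has mean $n(1-e^{-b'/n})\ge(1-e^{-1})\min\{n,b'\}$ and second moment at most $2\min\{n,b'\}^2$. By (\ref{eq:chains}) and the Cauchy--Schwarz inequality, the expected capped age at time $t$, averaged over $F$, is at least
\begin{align}
n\big(1-e^{-b'/n}\big)-\sqrt{2/\ln n}\,\min\{n,b'\}.
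\end{align}
Since $b'\ge(1-o(1))b$, this is $(1-o(1))n(1-e^{-b/n})$ by concavity. The bound holds for all $t$, so $v_j(D)$ is at least this large for some $F$. This proves Theorem~\ref{thm:lower}. Note that the proof allows messages of unlimited size.

\section{A Gossip Protocol That Resists Timestomping}\label{sec:protocol}

Let $h=n-f$ and $\alpha=h/n\ge\frac12$. Fix $0<\gamma\le\frac1{20}$, and define the constants
\begin{align}
m=\frac{2}{\gamma^2}\ln\frac4{\gamma^2},\quad M=\frac{6m}{\gamma^2},\quad Q=\Big\lceil\frac{2}{\gamma}+\frac{2M}{\gamma^2}\Big\rceil.
\end{align}
The parameters that depend on $n$ are
\begin{align}
L&=\frac{\ln n}{(1-7\gamma)\alpha},& \rho&=\frac mL,& W&=\frac{\gamma n}{\rho},\\
K&=L/Q,& \ell&=\lceil11L\rceil,& \tau_k&=4^kn.
\end{align}
We take $n$ large, so that $\rho\le1$ and $W>3L$. Time is divided into long \emph{terms} of length $W$, and separately into short \emph{phases} of length $K$.

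A \emph{record} $(x,o,u)$ is the claim that node $o$, its \emph{origin}, received payload $x$ from the source at time $u$. If $u\ge0$, the record is \emph{live} during $[u,u+L]$. There are two kinds of messages. A \emph{gossip message} carries a record and an integer \emph{level}. A \emph{confirmation} carries a record, and counts only if it comes directly from the origin of that record.

Node $j$ keeps two accounts. The first is $A_j(o,t)$, the total time in $[0,t]$ for which it has displayed records with origin $o$. The second is $c_j(i,o,k)$, the number of gossip messages with sender $i$, origin $o$ and level $k$ that it has admitted and whose records have not been confirmed to it. It acts as follows.

\smallskip\noindent\emph{Launch.} On receiving $x$ from the source at time $t$, node $j$ displays $(x,j,t)$. If it has not yet launched a record in the current term, then with probability $\rho$ it \emph{launches} this one, i.e., stores it with level $0$.

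\smallskip\noindent\emph{Admit.} A gossip message from $i$ with record $(x,o,u)$ and level $k$ is admitted if the record is live, $o\ne j$, $1\le k\le2\ell$, and $c_j(i,o,k)<\tau_k$. Other gossip messages are ignored.

\smallskip\noindent\emph{Store.} An admitted record is stored, with level $k$, if $k\le\ell$ and $j$ has never stored a record with origin $o$ and a timestamp in the same term as $u$. The first record that $j$ stores in a phase is its \emph{favorite} until the end of that phase.

\smallskip\noindent\emph{Display.} A record admitted at time $t$ is displayed if $u$ exceeds the timestamp currently on display and
\begin{align}\label{eq:quota}
A_j(o,t)\le\frac{t}{(1-3\gamma)h}+L.
\end{align}

\noindent\emph{Send.} When $j$ starts a contact, it chooses one of four actions, independently of the receiver.
\begin{itemize}
\item With probability $\gamma$, it confirms the oldest record that it has launched and not yet confirmed to this receiver.
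\item With probability $\gamma$, it gossips a uniformly chosen live record that it launched.
\item With probability $\gamma$, it gossips a uniformly chosen live stored record.
\item With probability $1-3\gamma$, it gossips its favorite, if live.
\end{itemize}
If the required record does not exist, it sends nothing. To gossip a record, it raises the level of its own copy by one and sends the record with this new level.

\smallskip
All levels above $2\ell$ can share one symbol, so the origin, the level and the message kind take $O(\log n)$ bits. The protocol does not depend on $D$.

\section{Age Scaling of the Protocol Under Attack}

Fix a regular node $j$. We may assume $|F|=f$, since the adversary can let extra nodes other than $j$ follow the protocol. Thus, there are $h$ regular nodes. Asymptotic notation refers to $n\to\infty$ with $\gamma$ fixed, and is uniform in $f$, the adversary and the time.

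Let $Y_j(t)$ be the \emph{claimed age} at $j$, which is $t$ minus the timestamp on display. This timestamp never decreases. A gossiped record with a regular origin is \emph{genuine} if the origin launched it, and \emph{forged} otherwise. We write $I_t=(t-3L,t]$. We first show that forgeries and other disturbances are rare, and then that the claimed age is small at almost all undisturbed times.

\subsection{Forged Records}

\begin{lemma}\label{lem:credit}
(a) Over all time, regular nodes admit at most $n^3\sum_{k\le2\ell}\tau_k=n^{O(1)}$ messages with forged records.

(b) For each $t\ge3L$, with probability $1-e^{-\Omega(n)}$, we have $c_{i'}(i,o,k)<\tau_k$ throughout $I_t$ for all regular $i,i',o$ and all $1\le k\le2\ell$.
\end{lemma}

\begin{IEEEproof}
A forged record is never confirmed. Hence, a regular node admits at most $\tau_k$ forged messages with a given sender, origin and level $k$. This proves (a).

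For (b), we bound the forged and the genuine contributions separately. Node $i$ sends a stored record at level $k$ at most once, and only if it stored that record at a lower level. The number of forged messages with origin $o$ and level $k$ that $i$ ever sends is therefore at most
\begin{align}
(n-1)\sum_{1\le k'<k}\tau_{k'}\le(n-1)\frac{\tau_k}{3}.
\end{align}
Each goes to $i'$ with probability $\frac1{n-1}$, independently of the past and of the choice of record. The number that go to $i'$ is thus dominated by a binomial variable with mean at most $\tau_k/3$. By the Chernoff bound, it reaches $\tau_k/2$ with probability at most $e^{-\tau_k/36}$.

The genuine contribution is at most the \emph{backlog}, i.e., the number of records that $o$ has launched but not confirmed to $i'$. Suppose that the backlog reaches $2n$ in a given term, and that it has been positive since a launch $g$ terms earlier. This period contains at most $g+1$ launches. Hence $g\ge2n-1$, and in the $g-1$ complete terms in between, $o$ chose the confirmation action toward $i'$ at most $g$ times. The number of such choices is Poisson with mean $(g-1)\mu$, where $\mu=\frac{\gamma W}{n-1}\to\infty$. It is at most $g$ with probability at most $2^ge^{-(g-1)\mu/2}\le e^{-g}$. The sum over $g\ge2n-1$ is $e^{-\Omega(n)}$.

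Finally, $2n\le\tau_k/2$, and $I_t$ meets at most two terms. A union bound over $i,i',o,k$ completes the proof.
\end{IEEEproof}

\subsection{Disturbed Times}

We call a time $t$ \emph{disturbed} if $t<3L$ or one of the following $\mathcal F_t$-measurable events occurs.

\smallskip\noindent(D1) During $I_t$, the regular nodes together store more than $Mh$ copies of records with infected origins.

\noindent(D2) A regular node admits a forged record at some time in $[t-W-3L,t]$.

\noindent(D3) The conclusion of Lemma~\ref{lem:credit}(b) fails.

\noindent(D4) At some time in $I_t$, more than $2\gamma h$ regular nodes have launched in the current term.

\begin{lemma}\label{lem:rare}
For large $n$,
\begin{align}
\limsup_{T\to\infty}\frac1T\int_0^T\Prb(t\text{ is disturbed})\,dt\le\frac{\gamma f}{n}.
\end{align}
\end{lemma}

\begin{IEEEproof}
By time $T$, the regular nodes store at most $hf(T/W+1)$ copies with infected origins. Each copy counts toward (D1) for a set of times $t$ of length $3L$. Therefore, the long-term fraction of times with (D1) is at most
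\begin{align}
\frac{3Lf}{MW}=\frac{3mf}{M\gamma n}=\frac{\gamma f}{2n}.
\end{align}
By Lemma~\ref{lem:credit}, the times with (D2) have bounded total length, and (D3) has probability $e^{-\Omega(n)}$. Regular nodes launch in a given term independently, each with probability at most $\rho W/n=\gamma$. Thus, (D4) has probability at most $2e^{-\gamma h/3}$. Since $f\ge1$, the lemma follows.
\end{IEEEproof}

\subsection{Delivery of a Fresh Record}

We call a time $t$ \emph{late} if $Y_j(t)>(1+\gamma)L$.

\begin{lemma}\label{lem:deliver}
For large $n$ and all $t\ge3L$,
\begin{align}
\Prb(t\text{ is late and not disturbed}\mid\mathcal F_{t-3L})\le\gamma^2.
\end{align}
\end{lemma}

\begin{IEEEproof}
All probabilities are conditional on $\mathcal F_{t-3L}$.

\emph{Step 1: a suitable launch.} Call a node $o$ \emph{underused} at time $s$ if $A_j(o,s)\le\frac{s}{(1-3\gamma)h}$. Since $\sum_oA_j(o,s)=s$, at least $3\gamma h$ regular nodes are underused. Until (D4) occurs, at least $\gamma h$ of them may still launch, and together they launch at rate at least $\gamma h\rho/n\ge\gamma\rho/2$.

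Let $\sigma$ be the first launch by an underused regular node in $[t-(1+\gamma)L,\,t-L]$. The probability that there is none and that (D4) does not occur is at most $e^{-\gamma^2m/2}=\gamma^2/4$.

Let $p$ be the record launched at $\sigma$. Its origin satisfies (\ref{eq:quota}) throughout $[\sigma,\sigma+L]$. If $j$ launches or admits $p$, then its displayed timestamp at time $t$ is at least $\sigma$, and $t$ is not late. It remains to show that this is likely.

\emph{Step 2: exceptional events.} A \emph{holder} is a regular node that has stored $p$. The origin is a \emph{clean} holder, and so is every holder that stored $p$ from a message of a clean holder. Consider three events.

\smallskip\noindent(E1) Regular nodes launch more than $M$ records in $I_t$.

\noindent(E2) Some regular node takes part in more than $\ell$ contacts in $I_t$.

\noindent(E3) The level of $p$ at some clean holder exceeds $\ell$.

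\smallskip
By Markov's inequality, (E1) has probability at most $3m/M=\gamma^2/2$. The number of contacts of a node in $I_t$ is Poisson with mean $6L$. Since $n\le e^L$, (E2) has probability at most $ne^{6L}2^{-\ell}=o(1)$.

For (E3), let $\Phi$ be the sum of $2^{\text{level}}$ over the clean holders, so that $\Phi=1$ at time $\sigma$. A clean holder of level $k$ gossips $p$ at rate at most $1$, and each time it raises $\Phi$ by at most $2^k+2^{k+1}=3\cdot2^k$. Thus, $\E[\Phi]\le e^{3L}$ at time $\sigma+L$, and (E3) has probability at most $e^{3L}2^{-\ell}=o(1)$.

Let $\zeta$ be the first time at which one of (D1)--(D3) or (E1)--(E3) has occurred, with $\zeta=\infty$ if none does. This is a stopping time. At all times in $[\sigma,\sigma+L]$ before $\zeta$, the following facts hold.

\smallskip\noindent(i) Every live record has its timestamp in $I_t$. The regular nodes have stored at most $2Mh$ copies with timestamps in $I_t$: at most $Mh$ with infected origins, at most $Mh$ genuine ones, and no forged ones.

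\noindent(ii) Each regular node has at most $\ell+2$ live stored records, of which it launched at most two.

\noindent(iii) If a holder gossips $p$ to a regular non-holder, then $p$ is admitted. Indeed, the credit is not exhausted, and the level is at most $2\ell$, because the sender stored $p$ at level at most $\ell$ and has had at most $\ell$ contacts since.

\noindent(iv) If the sender in (iii) is clean, then $p$ is also stored. Indeed, the level is at most $\ell$. Any other record with the same origin and term is forged and has a timestamp after $\sigma-W$, so storing it would have caused (D2).

\smallskip
\emph{Step 3: growth in one phase.} Consider a phase contained in $[\sigma,\sigma+L]$, and condition on the history at its start, with $N\ge1$ clean holders. We say that the phase becomes \emph{congested} when more than $\gamma h$ regular nodes have a favorite. We \emph{stop} the phase when it becomes congested, when there are at least $\gamma h$ holders, or when $\zeta$ has occurred, whichever comes first.

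Before the stop, at least $(1-2\gamma)h$ regular nodes are non-holders without a favorite. A contact from a holder hits one of them with probability at least $(1-2\gamma)\alpha\ge\frac14$. By (iv), if a clean holder gossips $p$ in such a contact, then either $\zeta$ occurs at that moment, or the receiver becomes a clean holder with favorite $p$.

Let $C$ count the holders created in this way during the phase. Each of them gossips $p$ at rate at least $1-3\gamma$. By (ii), the origin does so at rate at least $\gamma/2$, and each of the $N$ initial clean holders at rate at least $\frac{\gamma}{\ell+2}$. Put
\begin{align}
r=(1-5\gamma)\alpha,\qquad\beta=\max\Big\{\frac\gamma8,\ \frac{\gamma N}{4(\ell+2)}\Big\}.
\end{align}
Then, up to the stop, $C$ can be coupled to dominate a pure birth process $B$ with $B(0)=0$ and birth rate $\beta+rB$. The variable $B(K)$ is negative binomial, with
\begin{align}
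\E\big[z^{B(K)}\big]=\big(1+(1-z)(e^{rK}-1)\big)^{-\beta/r}.
\end{align}
Take $y=Ne^{(1-\gamma)rK}$ and $z=e^{-1/y}$, so that $1-z\ge\frac1{2y}$. Using $r\le1$ and $e^{rK}\ge2$, we obtain
\begin{align}\label{eq:growth}
\Prb(B(K)\le y)\le e\,(1+G/N)^{-\beta},
\end{align}
where $G=\frac14e^{\gamma rK}\ge\frac14n^{\gamma/Q}$.

The right side of (\ref{eq:growth}) is $o(1)$ uniformly in $N$. If $N\le\sqrt G$, it is at most $e(1+\sqrt G)^{-\gamma/8}$. If $N>\sqrt G$, then, since $N\ln(1+G/N)$ increases in $N$,
\begin{align}
\beta\ln(1+G/N)\ge\frac{\gamma\sqrt G\,\ln(1+\sqrt G)}{4(\ell+2)}\to\infty.
\end{align}
Hence, with probability $1-o(1)$, either the phase is stopped or it multiplies the number of clean holders by at least $e^{(1-\gamma)rK}$.

\emph{Step 4: growth over the lifetime.} The interval $[\sigma,\sigma+L]$ contains at least $Q-1$ phases. As $Q$ is a constant, the conclusion of Step 3 holds for all of the first $Q-2$ of them with probability $1-o(1)$. On this event, suppose that $\zeta$ has not occurred by the end of these phases and that there are still fewer than $\gamma h$ holders. Then only congested phases were stopped. Each of them accounts for more than $\gamma h$ stored copies, so by (i) there are at most $2M/\gamma$ of them. At least $Q-2-2M/\gamma\ge(1-\gamma)Q$ phases remain. The number of clean holders is therefore at least
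\begin{align}
e^{(1-\gamma)^2rL}\ge e^{(1-7\gamma)\alpha L}=n,
\end{align}
a contradiction. So, unless $\zeta$ has occurred, the next phase starts with at least $\gamma h$ holders.

\emph{Step 5: reaching node $j$.} If $j$ is a holder, we are done. Otherwise, let $d_i$ be the number of live stored records at holder $i$. During this next phase and before $\zeta$, fact (i) and the Cauchy--Schwarz inequality show that holders gossip $p$ to $j$ at rate at least
\begin{align}
\frac\gamma n\sum_{\text{holders }i}\frac1{d_i}\ge\frac\gamma n\cdot\frac{(\gamma h)^2}{2Mh}\ge\frac{\gamma^3}{4M}.
\end{align}
By (iii), the probability that the phase ends before $\zeta$ without $j$ admitting $p$ is at most $e^{-\gamma^3K/(4M)}=o(1)$.

Altogether, $t$ is late and not disturbed with probability at most $\gamma^2/4+\gamma^2/2+o(1)\le\gamma^2$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:upper}}

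We first bound the claimed age. Given $t$, consider the nonnegative times $t_i=t-3Li$, $i\ge0$. Call $t$ \emph{contested} if, for some $k\ge1$, at least half of $t_0,\dots,t_{k-1}$ are disturbed.

In any progression of step $3L$ restricted to $[0,T]$, there are at most twice as many contested times as disturbed ones. To see this, take the latest contested time, remove a block $t_0,\dots,t_{k-1}$ that witnesses it, and repeat on the earlier times. The blocks are disjoint and cover all contested times. Integrating over the offset of the progression and using Lemma~\ref{lem:rare}, the expected long-term fraction of contested times is at most $2\gamma f/n$.

Let $R$ be the number of consecutive late times at the start of the sequence $t_0,t_1,\dots$. If $t$ is not contested and $R\ge k$, then more than half of $t_0,\dots,t_{k-1}$ are late and not disturbed. There are at most $2^k$ choices for this subset, and applying Lemma~\ref{lem:deliver} successively to its members gives
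\begin{align}\label{eq:run}
\Prb(R\ge k,\ t\text{ not contested})\le2^k(\gamma^2)^{k/2}=(2\gamma)^k.
\end{align}
In particular, the probability that $t$ is not contested and all the $t_i$ are late vanishes as $t\to\infty$. If they are not all late, then $Y_j(t)\le(1+\gamma)L+3LR$, since the displayed timestamp never decreases. As $3\sum_{k\ge1}(2\gamma)^k\le7\gamma$, the long-term average of $\E[\min\{Y_j(t),D\}]$ is at most
\begin{align}\label{eq:claimed}
(1+8\gamma)L+\frac{2\gamma fD}{n}.
\end{align}

We now pass to the true age. If the displayed record is genuine or came directly from the source, then $X_j(t)=Y_j(t)$. Let $\mathcal B$ be the set of times at which $Y_j(t)\le D$ and the displayed record is forged or has an infected origin. Then
\begin{align}\label{eq:true}
\min\{X_j(t),D\}\le\min\{Y_j(t),D\}+D\,\mathbf 1\{t\in\mathcal B\}.
\end{align}
Each forged record contributes length at most $D$ to $\mathcal B$, and by Lemma~\ref{lem:credit}(a) their number is bounded. For an infected origin $o$, apply (\ref{eq:quota}) at the last time up to $T$ at which $j$ switches to a record of $o$. This shows that $o$ contributes at most $\frac{T}{(1-3\gamma)h}+L+D$ to $\mathcal B\cap[0,T]$. Hence, $\mathcal B$ occupies a long-term fraction of at most $\frac{f}{(1-3\gamma)h}$. With (\ref{eq:claimed}) and (\ref{eq:true}),
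\begin{align}
v_j(D)\le\frac{1+8\gamma}{1-7\gamma}\cdot\frac{n\ln n}{h}+\Big(2\gamma+\frac1{1-3\gamma}\Big)\frac{fD}{h}.
\end{align}
Choosing $\gamma$ small in terms of $\delta$ proves Theorem~\ref{thm:upper}.

\subsection{Age Without a Cap}

In the optimal attack of \cite{ku}, the infected node always sends its last source packet. Against adversaries of this kind, the cap can be removed.

\begin{corollary}
Let $1\le f\le n/2$. Suppose that each infected node only sends payloads at least as recent as its own last source packet, with arbitrary headers. Then the protocol has $v_j(\infty)=O(f\log n)$ at every regular node $j$.
\end{corollary}

\begin{IEEEproof}
Node $j$ displays every packet that the source sends it, so its displayed timestamp is at least $t-Z_j(t)$. If the displayed record is neither genuine nor its own, then an infected node $i$ sent it while it was live, and thus no earlier than $t-Z_j(t)$. In that case, $X_j(t)\le Z_j(t)+Z_i(t-Z_j(t))$, and otherwise $X_j(t)\le Z_j(t)$. For each $i$, this sum consists of two independent exponential variables with mean $n$. Therefore,
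\begin{align}
\E[(X_j(t)-D)^+]\le f(2n+D)e^{-D/n}.
\end{align}
For $D=3n\ln n$, this is $o(1)$, while Theorem~\ref{thm:upper} gives $v_j(D)=O(f\log n)$.
\end{IEEEproof}

\section{Timestomping in Other Topologies}\label{sec:top}

The ring analysis of \cite{kujournal} suggests a different remedy, which is to keep the plain rule and change the contact rates. We show that this cannot approach logarithmic age. The proof explores the network backward in time, as in the first passage view of gossip age \cite{mm}.

\begin{proposition}
Let nodes use the plain rule with arbitrary Poisson contact rates $\lambda_{ij}$, and let the source rates be $\frac1n$. Let one node $a$ reject all gossip and stamp its outgoing packets with the current time. For some choice of $a$, the average of $v_j(n)$ over $j\ne a$ is $\Omega(\sqrt n)$.
\end{proposition}

\begin{IEEEproof}
Fix $j$ and $t$ in the stationary regime. Let $S(s)$ consist of $j$ and all nodes from which a chain of contacts in $[t-s,t]$ leads to $j$. Let $H$ be the least $s$ such that the source sends a packet to a node of $S(s)$ at time $t-s$. These objects do not depend on $a$, and $X_j(t)\ge H$.

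Given the contacts, $\frac1n\int_0^H|S(s)|\,ds$ is exponential with mean $1$. Hence $H|S(H)|\ge n$ with probability at least $e^{-1}$. One of the events $H\ge\sqrt n$ and $|S(H)|\ge\sqrt n$ therefore has probability at least $\frac1{2e}$.

Suppose that $a\in S(H)$, and that $a$ is neither $j$ nor the node served at time $t-H$. Then the latest timestamp that can reach $j$ comes from $a$. So $j$ holds the last packet that the source sent to $a$ before $t-H$. Its age exceeds $H$ by an independent exponential variable with mean $n$, and its expected capped age is at least $(1-e^{-1})n$. Consequently, the average of $v_j(n)$ over the choices $a\ne j$ is at least both $\E[\min\{H,n\}]$ and $(1-e^{-1})\E[(|S(H)|-2)^+]$. One of these is $\Omega(\sqrt n)$. Averaging over $j$ completes the proof.
\end{IEEEproof}

In the fully connected network, a set $S(s)$ of size $k$ is served by the source before it grows with probability at most $\frac1{n-k+1}$. Thus, $|S(H)|\ge n/2$ with probability at least $\frac12$, and the same proof gives capped age $\Theta(n)$, in agreement with \cite{ku}.

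\section{Conclusion}

We studied timestomping as a game between the protocol and the adversary in a fully connected gossip network. For $1\le f=o(n)$ infected nodes and the age capped at $n$, we showed that the minimax age is $(1+o(1))(\ln n+f)$. The linear age caused by one infected node is therefore a weakness of the plain rule, which can be removed without cryptography, but not by changing the topology alone. Our guarantee concerns the long-term average. The protocol needs much more memory than one buffer, its constants are large, and the number of forgeries that it may admit is a polynomial in $n$ of high degree. It remains open how little memory and how short a transient suffice for the optimal age.

\end{document}
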